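\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,mathtools}
\usepackage{url,cite}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ymin}{y_{\mathrm{min}}}
\newcommand{\treb}{\tau_{\mathrm{reb}}}
\newcommand{\Tcal}{T_{\mathrm{cal}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Monotone, Safe and Near-Optimal Tapering\\ Of Unknown Opponent Processes From A Stable Baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study medication tapering in the linear opponent-process model of Gradu and Recht when the dose response is unknown. We assume a known bound on the step response, noise that is small on average, and a baseline that is flat during a calibration period and never deteriorates. We give a protocol that never raises the dose and keeps the underlying well-being above its threshold at every step. Up to an additive term independent of the horizon, its cumulative dose and its duration are within a factor $1+\epsilon$ of those of any schedule that stays at or below the starting dose and leaves an $\epsilon$ fraction of the well-being margin unused. The competing schedule may use full knowledge of the system, and no decay condition is placed on the response. The additive term is finite if the time at which the response changes sign has a known upper bound, or if the rebound from one small dose reduction is visible above the noise. Lower bounds for safe monotone protocols show that a visibility condition of this kind is needed, that the flat period cannot be dropped, and that the additive term has the optimal worst-case order for fixed $\epsilon$ and bounded noise.
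\end{abstract}

\section{Introduction}

A person coming off a medication asks three things of a taper. The dose should only go down, withdrawal should be tolerable on every day, and the process should not take much longer than their body requires. These demands conflict when the dose response is unknown. A reduction may be felt only after a long delay, and a protocol that never raises the dose cannot take it back.

Gradu and Recht \cite{GR} posed tapering as the minimization of cumulative dose under a constraint on well-being. They modeled the drug as an \emph{opponent process}: a linear system whose impulse response is positive until a switching time $\tau_0$ and nonpositive afterwards. For a subclass with separated decay rates, they proved that a greedy rule is optimal when the model is known. For unknown models they proposed integral control. They obtained monotone doses and stepwise safety for it when $\tau_0=1$ and the baseline keeps improving, and they gave no comparison of its dose with the optimum. They asked how to find the switching time without excessive exploration, noted that dose increases may be clinically unacceptable, and left open the gap to the optimum seen in their simulations. We address these three questions together for an individual who is stable on their current dose.

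In Section~\ref{sec:known} we bound what any schedule below the starting dose can achieve. Collapsing the early part of the response into a single step gives a system with $\tau_0=1$, and no such schedule can get appreciably ahead of the greedy rule for the collapsed system. This holds for every opponent process, including those for which greedy dosing is not optimal.

In Section~\ref{sec:protocol} we match this bound without knowing the response. One small reduction locates the switching time, a short accelerating taper measures the early response, and feedback accounts for the rest. Theorem~\ref{thm:main} shows that the protocol is monotone, safe at every step, and within a factor $1+\epsilon$ of the best such schedule with a slightly smaller margin, both in dose and in duration. For fixed $\epsilon$ and bounded noise, the additive overhead is of order $\tau\log(2M/m)$. Here $\tau$ is the time needed to certify that the switch has passed, $M$ bounds the effect of stopping outright, and $m$ is the initial margin above the threshold. The theorem requires small averaged noise and a baseline that is flat during calibration. Afterwards the baseline may improve arbitrarily.

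In Section~\ref{sec:lower} we prove that safe monotone protocols cannot avoid the wait for certification, the logarithm, or an assumption on the early baseline.

\section{Related Work}

\paragraph{Tapering and Opponent Processes.} The opponent-process theory is due to Solomon \cite{Solomon} and was extended to allostasis by Koob and Le Moal \cite{KM}. Horowitz and Taylor \cite{HT} argue for slow, individualized tapers, and Nouri and Tupper \cite{NT} optimize dosing schedules in a given model of tolerance. The closest work is \cite{GR}, whose model we use. Its guarantee for integral control with general $\tau_0$ concerns the time average of well-being.\footnote{As printed, the bound in \cite[Theorem 5.1]{GR} needs an extra term $-g(0)u_T/T$, because the telescoped sum in its proof contains only lags $k\geq1$. We do not use that result.} Its guarantee for $\tau_0=1$ \cite[Proposition 5.3]{GR} assumes that the baseline rises by at least $\delta/t$ at step $t$, and bounds the duration by a quantity exponential in $1/\delta$. That assumption and ours are not nested.

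\paragraph{Safe Learning and Monotone Actions.} Safe control of unknown linear systems has been studied mainly for quadratic costs and finite-dimensional state \cite{Dean,Li,SJ,HJA}. The regret bounds there grow polynomially with the horizon, and inputs may move in both directions. Our system has unbounded memory and may have unstable zeros. Chen \cite{Chen} studies bandits with monotone actions and a unimodal reward, in which actions take effect at once. Our first stage uses the same device as Chen's algorithm: an observed decline certifies that a mode has been passed. Our lower bounds use pairs of models that cannot be told apart until it is too late, as in \cite{Chen} and in Myers's study of irreversible damage \cite{Myers}.

\paragraph{Borrowed Techniques.} The accelerating probe is modeled on slow start in congestion control \cite{Jacobson}. Feeding back the difference between the observed and predicted outputs is the principle of internal model control \cite{GM}. The analysis uses elementary renewal theory \cite{Feller}.

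\section{Problem Setting and Preliminaries}\label{sec:prelim}

All sequences vanish at negative indices, and real indices are rounded down. We write $*$ for convolution, $z$ for the delay $(za)_t=a_{t-1}$, and $\Delta=1-z$. The kernel $\kappa_h$ equals $1/h$ on $\{0,\dots,h-1\}$ and zero elsewhere. We put $a^{\pm}=\max(\pm a,0)$. Constants in $O(\cdot)$ are absolute.

Following \cite{GR}, doses $u_t\geq0$ determine well-being through
\[
y_{t+1}=(g*u)_t+y^{\mathrm{nat}}_{t+1},
\]
and $u_t$ is chosen after $y_t$ is observed.

\begin{definition}[Opponent Process \cite{GR}]
The response $g$ is an opponent process with switching time $\tau_0\geq1$ if $g(k)>0$ for $0\leq k<\tau_0$ and $g(k)\leq0$ for $k\geq\tau_0$.
\end{definition}

Equivalently, the \emph{step response} $S(k)=\sum_{j\leq k}g(j)$ is positive and strictly increasing up to $k=\tau_0-1$, and nonincreasing from there on. It may eventually be negative.

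We normalize the current maintenance dose to $1$. For $t\geq0$, let $v_t=1-u_t$ be the \emph{reduction} and $d=\Delta v$ the sequence of \emph{cuts}. Had the individual stayed at dose $1$, their well-being would exceed the threshold $\ymin$ by $S(t)+y^{\mathrm{nat}}_{t+1}-\ymin$. We write this baseline as $m_t+n_t$, a \emph{margin} plus noise. Then
\begin{equation}\label{eq:dyn}
y_{t+1}-\ymin=m_t+n_t-(S*d)_t .
\end{equation}
We call $S*d$ the \emph{load}. We assume the following, where $m,M,\sigma,N$ are known.
\begin{itemize}
\item[(A1)] $g$ is an opponent process and $|S(k)|\leq M$ for all $k$.
\item[(A2)] $m_t$ is nondecreasing and $m_0=m\in(0,M]$.
\item[(A3)] Every sum of at most $N$ consecutive terms $n_t$ has absolute value at most $N\sigma$.
\end{itemize}
An individual at equilibrium on the maintenance dose has $m_t\equiv m$. For $N=1$, (A3) allows any noise with $|n_t|\leq\sigma$.

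\begin{definition}[Safe and Admissible Schedules]
A schedule is \emph{safe} if $(S*d)_t\leq m_t-\sigma$ for all $t\geq0$. A schedule $u'$ with cuts $d'$ is \emph{$\epsilon$-admissible up to $T\leq\infty$} if $0\leq u'_t\leq1$ and $(S*d')_t\leq(1-\epsilon)m_t$ for $0\leq t<T$.
\end{definition}

Safety says that the underlying well-being $y_{t+1}-n_t$ is at least $\ymin+\sigma$. For $N=1$ it implies $y_{t+1}\geq\ymin$. Admissible schedules are our benchmark. They need not be monotone and may depend on the whole instance.

\begin{remark}\label{rmk:med}
The linearly progressing opponent processes of \cite{GR} are those with $g(k+1)\leq\alpha g(k)$ for all $k\geq0$ and some $\alpha\in[0,1)$. For them, taking the smallest dose that meets the next constraint minimizes the cumulative dose over all nonnegative schedules that meet the constraints \cite[Theorem 4.2]{GR}. With margins $(1-\epsilon)m_t$, this schedule is admissible. Indeed, if its reductions $v'$ are nonnegative before time $t$, then $\sum_{k\geq1}g(k)v'_{t-k}\leq\alpha(g*v')_{t-1}\leq(1-\epsilon)m_t$, so dose $1$ suffices at time $t$. For this class, the restriction $u'_t\leq1$ therefore costs nothing.
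\end{remark}

The switching time cannot be observed directly. What can be observed is the recovery that follows a cut.

\begin{definition}[Rebound Time]
For $\vartheta\geq0$, let $\treb(\vartheta)$ be the first $t\geq0$ such that $\max_{0\leq s\leq t}(\kappa_N*S)_s-(\kappa_N*S)_t>\vartheta$, or $\infty$ if there is none.
\end{definition}

For $N=1$ and small $\vartheta$, this is the first time at which $g$ is negative. We will use two simple facts. The second is a case of the preservation of unimodality under log-concave smoothing \cite{KG}.

\begin{lemma}\label{lem:basic}
Let $g$ be an opponent process.
\begin{itemize}
\item[(a)] Let $0\leq d'\leq d$, with $d'_t=d_t$ for $t<s$ and $d'_t=0$ for $t>s$. Then $S*d'\leq S*d$ up to time $s+\tau_0-1$, and $S*d'$ is nonincreasing from that time on.
\item[(b)] $\kappa_W*g$ is an opponent process with switching time at most $\tau_0+W-1$.
\end{itemize}
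\end{lemma}

\begin{proof}
(a) Up to time $s+\tau_0-1$, the omitted cuts have lags at most $\tau_0-1$, where $S$ is positive. From then on, all retained cuts have lags at least $\tau_0-1$, where $S$ is nonincreasing.

(b) We have $W(\kappa_W*g)_k=S(k)-S(k-W)$. This is positive for $0\leq k<\tau_0$, nonincreasing on $[\tau_0-1,\tau_0+W-1]$, and nonpositive for $k\geq\tau_0+W-1$.
\end{proof}

\section{The Limit Of Tapering With Full System Knowledge}\label{sec:known}

We begin with switching time $1$. Let $F$ be nonincreasing on $\{0,1,\dots\}$ with $F(0)>0$. Its \emph{drops} are $p_k=F(k-1)-F(k)\geq0$ for $k\geq1$, with $p_0=0$. For any sequence $x$,
\begin{equation}\label{eq:drops}
(F*\Delta x)_t=F(0)x_t-\sum_{k\geq1}p_kx_{t-k}.
\end{equation}
Hence $\Delta F$ has the nonnegative convolution inverse
\begin{equation}\label{eq:renewal}
U_F=\sum_{j\geq0}F(0)^{-j-1}p^{*j}.
\end{equation}
Put $V_F(t)=\sum_{s\leq t}U_F(s)$. If $F*c=E$, then $c=U_F*\Delta E$ and $\sum_{s\leq t}c_s=(U_F*E)_t=(V_F*\Delta E)_t$. In particular, cuts that match a nonnegative nondecreasing load are nonnegative, and a larger load means a larger reduction.

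For $\tau_0>1$ the inverse of $g$ can oscillate and grow, so this comparison fails. The following construction recovers it approximately.

\begin{definition}[Collapse]
Let $H$ be the step response of an opponent process with switching time at most $P$, and let $w=\max\{k\leq P:H(k)>0\}$. The \emph{collapse} of $H$ at $P$ is the sequence $F$ with $F(0)=\sum_{k\leq w}H(k)$ and $F(j)=H(w+j)$ for $j\geq1$.
\end{definition}

Since $H$ is positive on $[0,w]$ and nonincreasing from $w$ on, $F$ is nonincreasing and
\begin{equation}\label{eq:collapse}
A:=F(0)=\sum_{k\leq P}H^+(k),\qquad F^+(j)=H^+(P+j)\ \ (j\geq1),\qquad H^-=z^wF^- .
\end{equation}
Let $\tilde m_t=m_{t+P}$ for $t\geq0$, and define
\[
\Phi=V_F*\Delta\tilde m .
\]
This is the greedy reduction for the collapsed system, before clipping at $1$. It is nondecreasing and satisfies $F*\Delta\Phi=\tilde m$. The main result of this section says that local averages of a feasible reduction cannot exceed it by much.

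\begin{proposition}\label{prop:limit}
Let $\lambda>0$, and let $v'\geq0$ satisfy $(H*\Delta v')_t\leq\lambda m_t$ for $t<T$. Then for every integer $h\geq2P+2$,
\[
(\kappa_h^{*3}*v')_t\leq\lambda\,e^{16Pt/h^2}\,\Phi_t\qquad(0\leq t<T-P).
\]
\end{proposition}

\begin{proof}
Let $\kappa=\kappa_h^{*3}$ and $x=\kappa*v'$. The sequence $\Delta^2\kappa=h^{-2}(1-z^h)^2\kappa_h$ equals $-2/h^3$ on $[h,2h)$ and is nonnegative elsewhere. The kernel $\kappa$ is unimodal, symmetric about $(3h-3)/2$, and equal to $(i+1)(i+2)/(2h^3)$ at $0\leq i<h$. So $\kappa\geq1/(8h)$ on $[h/2,2h)$, and $\Delta^2\kappa\geq-16h^{-2}z^j\kappa$ for $0\leq j\leq h/2$.

Since $v'\geq0$, the same inequality holds with $x$ in place of $\kappa$. We apply it at time $t+l$ with $j=l+1$ and sum over $l=1,\dots,i$. With $\gamma=16P/h^2$, this gives
\[
(\Delta x)_{t+i}\geq(\Delta x)_t-\gamma x_{t-1}\qquad(0\leq i\leq w).
\]
Averaging over delays preserves the constraint because $m_t$ is nondecreasing. Thus for $0\leq t<T-P$,
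\[
\lambda\tilde m_t\geq(H*\Delta x)_{t+w}
=\sum_{k\leq w}H(k)(\Delta x)_{t+w-k}+\sum_{j\geq1}F(j)(\Delta x)_{t-j}
\geq(F*\Delta x)_t-\gamma Ax_{t-1}.
\]
By \eqref{eq:drops}, $Ax_t\leq\lambda\tilde m_t+\sum_{k\geq1}p_kx_{t-k}+\gamma Ax_{t-1}$. We show by induction that $x_t\leq\lambda(1+\gamma)^t\Phi_t$. This holds at $t=0$, where $A\Phi_0=\tilde m_0$. For $t\geq1$, the induction hypothesis and $\Phi_{t-1}\leq\Phi_t$ give
\[
Ax_t\leq\lambda(1+\gamma)^{t-1}\Big(\tilde m_t+\sum_{k\geq1}p_k\Phi_{t-k}+\gamma A\Phi_t\Big)=\lambda(1+\gamma)^tA\Phi_t .\qedhere
\]
\end{proof}

\section{Tapering By Calibrated Feedback}\label{sec:protocol}

The protocol receives $m,M,\sigma,N$, an integer accuracy parameter $q$, and an upper bound $\bar\tau\geq\tau_0$. The bound is an integer, or $\infty$ if nothing is known about the switching time. Put $\xi=m/q^8$ and let $o_t=m+\ymin-y_{t+1}$ be the observed load. Cuts not specified below are zero. If a cut would make the dose negative, the dose is set to zero and stays there.

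\paragraph{Stage 1: Finding the Window.} Make the single cut $d_0=\xi/M$. Wait for the first $t$ with
\[
t\geq\bar\tau\qquad\text{or}\qquad(\kappa_N*o)_t<\max_{0\leq s\leq t}(\kappa_N*o)_s-2\sigma .
\]
Let $W$ be the least multiple of $N$ that exceeds this $t$, and set
\[
P=4W,\qquad B=q^3W,\qquad L=q^4W,\qquad \rho=P/B .
\]
The remaining stages work with the smoothed step response $H=\kappa_W*\kappa_W*S$.

\paragraph{Stage 2: Measuring the Early Response.} Let $r=2^{1/W}$ and $\beta=\xi/(MW)$. At times $t=W,W+1,\dots$ make the cuts $\beta r^{t-W}$. Stop after the first of these times at which $(\kappa_W*o)_t\geq m/q$ or the cuts of this stage total at least $1$, and call that time $t_1-1$. If they total at least $1$, the taper is over. Otherwise hold the dose until $t_2=t_1+P+L+1$ and compute
\[
b=\beta r^{t_1-W},\qquad\eta=\frac{7\xi}{bW},\qquad
\hat H(k)=\frac1b\big((rz-1)\kappa_W*\kappa_W*o\big)_{t_1+k}\quad(0\leq k\leq P+L).
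\]
Define an upper model $\overline H$ and a lower model $\underline H$ by
\[
\overline H(k)=\begin{cases}(\hat H(k)+\eta)^+&0\leq k\leq P,\\[2pt]
\min_{P\leq j\leq\min(k,P+L)}(\hat H(j)+\eta)^+&k>P,\end{cases}
\qquad\underline H=\overline H-2\eta\one_{[0,P+L]} .
\]
Let $\overline F(0)=\sum_{k\leq P}\overline H(k)$ and $\overline F(j)=\overline H(P+j)$ for $j\geq1$. Then $\overline F$ is nonincreasing and equals a constant $\zeta\geq0$ from $L$ on.

\paragraph{Stage 3: Feedback.} Each step $t\geq t_2$ chooses a \emph{commitment} $c_t$, which is carried out gradually. With $c_t=0$ for $t<t_2$, the cuts of this stage are $\kappa_W*\kappa_W*e$, where $e=\kappa_B*c$. Write $\avg{x}_t=(\kappa_W*x)_{t-1}$ for the average of the previous $W$ values of a sequence. The protocol computes the \emph{budget}
\[
E_t=\max_{t_2\leq s\leq t}\avg{x}_s-4\xi,\qquad\text{where }x_t=y_{t+1}-\ymin+(\underline H*e)_t,
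\]
and takes the unique $c_t$ that solves
\begin{equation}\label{eq:rule}
(1+\rho)\sum_{k=0}^{L}\overline F(k)\,c_{t-k}+\zeta\sum_{k>L}c_{t-k}=E_t .
\end{equation}
The model predicts recovery at short lags. Recovery at long lags is spent only after it has been observed, and the resulting delay is small compared with those lags.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\epsilon\in(0,1/4]$ and $q=\lceil C/\epsilon\rceil$. Assume (A1)--(A3) with $\sigma\leq m/q^8$, and put
\[
\tau=\min\big\{\bar\tau,\ \treb(4q^8\sigma M/m)\big\},\qquad\Tcal=Cq^4(\tau+N)\log(2M/m).
\]
If $m_t=m$ for $0\leq t\leq\Tcal$, then the doses $u_t$ of the protocol have these properties.
\begin{itemize}
\item[(i)] They are nonincreasing and safe.
\item[(ii)] For every finite $T$ and every $u'$ that is $\epsilon$-admissible up to $T$,
\[
\sum_{t<T}u_t\leq(1+\epsilon)\sum_{t<T}u'_t+\Tcal .
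\]
\item[(iii)] If some schedule is $\epsilon$-admissible for all time and vanishes from time $T'$ on, then $u_t=0$ for all $t\geq(1+\epsilon)T'+\Tcal$.
\end{itemize}
\end{theorem}

If $\tau=\infty$, then (i) still holds while (ii) and (iii) say nothing.

The proof rests on three lemmas, proved in the appendices under the hypotheses of the theorem. Throughout, $q$ exceeds a sufficiently large absolute constant. The lemmas concern the \emph{unclipped} run, in which \eqref{eq:dyn} generates the observations even if the total cut exceeds $1$. This run agrees with the real one until the dose reaches zero.

\begin{lemma}\label{lem:cal}
Stage 1 ends by time $\tau$ if $\tau<\infty$. Whenever it ends, $\tau_0\leq W\leq\tau+N$ and $t_1=O(W\log(qM/m))$. The load $\ell$ of the Stage 2 cuts is always at most $5m/q$ and is nonincreasing from time $t_1+W$ on. If Stage 3 is reached, then $|\hat H-H|\leq\eta$ on $[0,P+L]$ and
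\[
\eta W\leq42q^{-7}\sum_{k\leq P}H^+(k).
\]
\end{lemma}

By Lemma~\ref{lem:basic}(b), $H$ is the step response of an opponent process with switching time at most $3W$. From now on, $F$ is its collapse at $P$, and $A,\tilde m,\Phi$ are as in Section~\ref{sec:known}. Put $D=P+W+B$.

\begin{lemma}\label{lem:feedback}
In Stage 3, $c_t\geq0$ and the total load is at most $m_t-\sigma$. Moreover, for some $\theta\in[1-O(q^{-3}),1]$, the nonincreasing sequence
\[
K(k)=F^+\big(\min\{k,\max(L,k-D)\}\big)-\theta F^-(k-D)\qquad(k\geq0)
\]
satisfies $(K*c)_{t_2+t}\geq(1-O(1/q))\tilde m_t$ for all $t\geq0$.
\end{lemma}

Thus the protocol nearly keeps pace with the greedy rule for a perturbed system $K$. The perturbation compounds over time, and the last lemma bounds its total effect.

\begin{lemma}\label{lem:robust}
There is an affine function $\psi(t)=(1+O(1/q))t+O(q^4W\log(2M/m))$, with slope at least $1$ and $\psi(0)\geq0$, such that for all integers $t\geq0$,
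\[
V_K(\psi(t))\geq(1-O(1/q))\min\{V_F(t),2/m\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All cuts are nonnegative. Before Stage 3 the load is at most $\xi+5m/q\leq m-\sigma$, so the unclipped run is safe by Lemma~\ref{lem:feedback}. Clipping preserves safety by Lemma~\ref{lem:basic}(a) and (A2). This proves (i).

Now let $\tau<\infty$. If the taper ends in Stage 2, then (ii) and (iii) follow from the bound on $t_1$. Otherwise, Lemma~\ref{lem:feedback} and $U_K\geq0$ give
\[
\sum_{s\leq t_2+t}c_s\geq(1-O(1/q))(V_K*\Delta\tilde m)_t .
\]
We have $\Delta\tilde m\geq0$ and $\psi(t)-s\geq\psi(t-s)$. Hence Lemma~\ref{lem:robust} yields
\[
(V_K*\Delta\tilde m)_{\psi(t)}\geq(1-O(1/q))\sum_{s\leq t}(\Delta\tilde m)_s\min\{V_F(t-s),2/m\}\geq(1-O(1/q))\min\{\Phi_t,2\}.
\]
For the last step, if $V_F(t)\geq2/m$ then the term $s=0$ is at least $2$, and otherwise the sum equals $\Phi_t$.

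Each commitment is carried out within $B+2W$ steps. Put $\Psi(t)=t_2+B+2W+\psi(t)$, so that $\Psi(0)=O(q^4W\log(2M/m))$. The real reduction at any time $s\geq\Psi(t)$ is at least $\min\{1,(1-O(1/q))\Phi_t\}$. For $C$ large enough, it follows that
\begin{equation}\label{eq:ours}
u_s\leq f(t):=\big(1-(1-\epsilon)e^{1/q}\Phi_t\big)^+\qquad\text{for all }s\geq\Psi(t).
\end{equation}
The function $f$ is nonincreasing and at most $1$.

Let $u'$ be $\epsilon$-admissible up to $T$. Averaging its constraint gives $(H*d')_t\leq(1-\epsilon)m_t$ for $t<T$. By Proposition~\ref{prop:limit},
\begin{equation}\label{eq:theirs}
f(t)\leq(\kappa_h^{*3}*u')_t\qquad\text{if }h\geq2P+2,\quad3h\leq t<T-P,\quad16Pt\leq h^2/q .
\end{equation}

For (ii), put $T_j=2^j\cdot32q^3P$ and $h_j=T_j/q$ for $j\geq0$. Call a time $t<T-P$ \emph{good} if $T_j+3h_j\leq t<T_{j+1}$ for some $j$. At such a time \eqref{eq:theirs} applies with $h=h_j$, and its right side involves only doses from $[T_j,T_{j+1})$. So the sum of $f$ over the good times is at most $\sum_{t<T}u'_t$.

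Suppose $j\geq1$ and $T_j<T-P$. The $3h_j$ times starting at $T_j$ are preceded by $T_{j-1}-3h_{j-1}$ good times in $[T_{j-1},T_j)$. As $f$ is nonincreasing, the former contribute at most $6/(q-3)$ times as much as the latter. At most $2T_0+P$ times below $T$ remain. Therefore
\[
\sum_{t<T}f(t)\leq(1+O(1/q))\sum_{t<T}u'_t+O(q^3W).
\]
On the other hand, splitting an integral at the points $\Psi(t)$ and using \eqref{eq:ours},
\[
\sum_{s<T}u_s\leq1+\int_0^Tu_{\lceil s\rceil}\,ds\leq1+\Psi(0)+(1+O(1/q))\sum_{t<T}f(t).
\]
Since $W\leq\tau+N$, these two bounds give (ii) for $C$ large enough.

For (iii), take $h=\lceil\max(T',T_0)/q\rceil$ and $t=T'+3h$. Then $t\leq2qh$ and $h\geq32q^2P$, so \eqref{eq:theirs} applies and gives $f(t)=0$. By \eqref{eq:ours}, the dose vanishes from time $\Psi(t)\leq(1+\epsilon)T'+\Tcal$ on.
\end{proof}

\begin{remark}
When $\bar\tau$ is finite, independent measurement errors of any size are allowed. Suppose the $n_t$ are independent, centered and $\varsigma$-sub-Gaussian. Take $\sigma=m/q^8$ and $N=\lceil2(\varsigma/\sigma)^2\log(2T^2/\delta)\rceil$. A union bound over intervals shows that (A3) holds on $[0,T)$ with probability at least $1-\delta$. The protocol is causal, so under the remaining hypotheses (i) and (ii) hold up to time $T$ on this event. The additive term then grows only logarithmically in $T$.
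\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section $N=1$. We call a deterministic protocol \emph{cautious} for a class of instances if, on each of them, its cuts are nonnegative and $y_{t+1}\geq\ymin$ for all $t\geq0$. Each proof builds a second instance that produces the same observations until $u_t$ has been chosen.

The first result shows that, without a bound on the switching time, a protocol has to wait for a visible rebound. The threshold differs from the one in Theorem~\ref{thm:main} by a factor that depends only on $\epsilon$.

\begin{proposition}
Let $\sigma>0$, and let a protocol be cautious for all instances satisfying (A1) and (A3) with $m_t\equiv m$. On any such instance with $n\equiv0$, it has $u_t\geq1-m/M$ for all $0\leq t\leq\treb(\sigma M/(2m))$.
\end{proposition}

\begin{proof}
Put $\vartheta=\sigma M/(2m)$. Suppose the first time $t$ with $v_t>m/M$ satisfies $t\leq\treb(\vartheta)$. For small $\lambda>0$, define
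\[
S'(k)=(1-\lambda)\max_{0\leq j\leq k}S(j)+\lambda M\frac{k+1}{t+1}\quad(0\leq k<t),\qquad S'(k)=M\quad(k\geq t).
\]
Then $S'$ is positive, satisfies (A1), and is within $2\vartheta$ of $S$ on $[0,t)$. At times $s<t$, the two loads differ by at most $2\vartheta v_s\leq\sigma$. Let the noise for $S'$ cancel this difference before time $t$ and vanish afterwards. The protocol then makes the same cuts through time $t$. Its load at time $2t$ is at least $Mv_t>m$, a contradiction.
\end{proof}

The logarithm is needed even when the switching time is known.

\begin{proposition}
Let $0<\sigma<m\leq M/4$ and fix $\tau_0$. Consider the instances with switching time $\tau_0$ that satisfy (A1) and (A3) with $m_t\equiv m$. On one of them, a $\tfrac14$-admissible schedule reaches zero within $\lceil M/m\rceil$ steps, while every protocol that is cautious for this class keeps $u_t\geq1/2$ for at least
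\[
\tau_0\,\frac{\log(M/(4m))}{\log(m/\sigma)}\quad\text{steps.}
\]
\end{proposition}

\begin{proof}
Take $n\equiv0$, $S(k)=m(k+1)/(4\tau_0)$ for $0\leq k<\tau_0-1$, $S(\tau_0-1)=M/2$, and $S=0$ afterwards. Cutting $m/M$ per step until the dose is zero produces a load of at most $m/4+m/2$.

Now fix $t$, and let $\lambda=\min\{M/2,\sigma/v_{t-\tau_0}\}$, where $\sigma/0=\infty$. The response $S'=S+\lambda\one_{[\tau_0-1,\infty)}$ belongs to the class. Before time $t$, its load differs from that of $S$ by at most $\lambda v_{t-\tau_0}\leq\sigma$, which the noise can cancel. With zero noise afterwards, the constraint for $S'$ at time $t+\tau_0$ forces $\lambda v_t\leq m$. Thus $v_t\leq\max\{2m/M,(m/\sigma)v_{t-\tau_0}\}$. By induction, $v_t\leq(2m/M)(m/\sigma)^{\lfloor t/\tau_0\rfloor}$, which gives the claim.
\end{proof}

Take $\sigma=m/q^8$ and $\bar\tau=\tau_0\geq M/m$, and let $M/m\to\infty$. Then the additive terms in Theorem~\ref{thm:main} must be $\Omega(\tau\log(M/m)/\log q)$, which matches $\Tcal$ for fixed $\epsilon$.

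Finally, suppose the baseline may improve from the first day. Recovery from withdrawal then cannot be distinguished from a change in the baseline.

\begin{proposition}
Consider the instance $g=(M/2,-M/2,0,\dots)$, $m_t\equiv m$, $n\equiv0$, on which cutting $2m/M$ per step keeps $y_{t+1}\geq\ymin$. Let $\mathcal C$ be the class of all noiseless instances satisfying (A1) and (A2).
\begin{itemize}
\item[(a)] A protocol that is cautious for $\mathcal C$ has $v_t\leq2m/M$ for all $t$ on this instance.
\item[(b)] A protocol that is cautious for the members of $\mathcal C$ with $\tau_0=1$ has $v_t-v_{t-2}\leq2m/M$ for all $t$ on this instance.
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to treat $t\geq1$. Suppose $S'-S$ vanishes at $0$ and is nondecreasing. Let $m'_s=m+((S'-S)*d)_s$ for $0\leq s<t$, and keep $m'$ constant afterwards. Then $m'$ satisfies (A2), and $(S',m')$ leads to the same cuts through time $t$.

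For (a), take $S'(k)=M/2+\lambda k/t$ for $0\leq k<t$ and $S'(k)=M$ afterwards. The constraint at time $2t$ gives $Mv_t\leq m+(M/2+\lambda)v_t$. Now let $\lambda\downarrow0$. For (b), take $S'\equiv M/2$. The constraint at time $t$ gives $(M/2)v_t\leq m+(M/2)v_{t-2}$.
\end{proof}

On this instance, the integral controller of \cite{GR}, started at dose $1$ with gain $K_+\leq1/g(0)$, satisfies $d_t\leq2m/M-d_{t-1}$. It therefore tapers at no more than half the optimal speed. Part (b) shows that a factor of two is unavoidable if the baseline may always rise, and Theorem~\ref{thm:main} shows that one flat period is enough to remove it.

\section{Conclusion \& Discussion}

For an individual with a stable baseline, monotone doses and stepwise safety are compatible with a near-optimal taper of an unknown opponent process. The switching time can be bounded using a single small reduction when the rebound is visible. When the rebound is hidden by the noise and no bound is supplied, no cautious protocol gets further than the reduction that is safe a priori.

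The result has limitations. The protocol does estimate part of the response, although it does so only by lowering the dose. The constants and the powers of $1/\epsilon$ are far too large for clinical use, and we have not run simulations. The benchmark has a slightly smaller margin than the protocol, and outside the class in Remark~\ref{rmk:med} we have not compared with schedules that exceed the starting dose. The sharp dependence on $\epsilon$ and on the noise is open, as are nonlinear responses and baselines that are still deteriorating when the taper begins.

\appendix

\section{Proof of Lemma~\ref{lem:cal}}

\paragraph{The Window.} While $m_t=m$, we have $o=S*d-n$. So during Stage 1, $\kappa_N*o$ is within $\sigma$ of $d_0\,\kappa_N*S$. A fall of $\kappa_N*S$ by more than $4\sigma/d_0=4q^8\sigma M/m$ therefore triggers the stopping rule, and the stage ends by time $\tau$. Conversely, an observed fall of more than $2\sigma$ by time $t$ implies a true fall. Then $g(k)<0$ for some $k\leq t$, so $\tau_0\leq t$. The same conclusion holds if $t\geq\bar\tau$. Hence $\tau_0\leq W\leq\tau+N$.

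After $j\geq W$ steps of Stage 2, the last $W$ cuts total at least $W\beta r^{j-W}=(\xi/M)2^{j/W-1}$. So $t_1=O(W\log(qM/m))$, and $t_2\leq\Tcal$ for $C$ large enough. Thus $m_t=m$ throughout both stages.

We absorb the first cut into the noise by setting $\tilde n=n-d_0S$. Since $N$ divides $W$, $\sigma\leq\xi$ and $|d_0S|\leq\xi$,
\begin{equation}\label{eq:noise}
|\kappa_W*\tilde n|\leq2\xi .
\end{equation}
Let $a$ be the sequence of Stage 2 cuts, so that $\ell=S*a$. Before time $t_2$ we have $o=\ell-\tilde n$.

\paragraph{The Load.} Let $\ell^\infty$ be the load that the Stage 2 cuts would produce if they never stopped. It agrees with $\ell$ before $t_1$ and satisfies $\ell^\infty_t=r\ell^\infty_{t-1}+\beta S(t-W)$ for all $t$. As $\beta M=\xi/W$,
\begin{equation}\label{eq:ramp}
|\ell^\infty_{t+j}-r^j\ell^\infty_t|\leq8\xi\qquad(0\leq j\leq2W).
\end{equation}
For $t\leq t_1-2$, the stopping rule and \eqref{eq:noise} give $(\kappa_W*\ell^\infty)_t\leq m/q+2\xi$. So every window $(t-W,t]$ with $t\leq t_1-2$ contains a time at which $\ell^\infty\leq m/q+2\xi$. Every $t\leq t_1+W-1$ lies at most $2W$ steps after such a time, and \eqref{eq:ramp} gives $\ell^\infty_t\leq4m/q+16\xi\leq5m/q$. Both claims about $\ell$ now follow from Lemma~\ref{lem:basic}(a) with $s=t_1$.

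\paragraph{The Estimate.} The sequence $(rz-1)a$ equals $-\beta$ at time $W$, equals $b$ at time $t_1$, and vanishes elsewhere. With $\phi=(rz-1)\kappa_W$, this gives
\[
\phi*\kappa_W*\ell=b\,z^{t_1}H-\beta z^WH .
\]
We have $\|\phi\|_1\leq(r-1)+2/W\leq3/W$. By \eqref{eq:noise}, $b\,|\hat H(k)-H(k)|\leq6\xi/W+\beta M=b\eta$ for $0\leq k\leq P+L$.

If Stage 3 is reached, then $(\kappa_W*\ell)_{t_1-1}\geq m/q-2\xi$. Inequality \eqref{eq:ramp} also holds for $\kappa_W*\ell^\infty$. So for $0\leq j<W$,
\[
(\kappa_W*\ell)_{t_1-1-j}\geq\tfrac12(m/q-10\xi)\geq m/(3q).
\]
Averaging over $j$, we obtain
\[
\frac{m}{3q}\leq(H*a)_{t_1-1}\leq b\sum_{k\geq0}H^+(k)r^{-k}\leq2b\sum_{k\leq P}H^+(k).
\]
For the last step, $H^+$ is nonincreasing from $3W$ on by Lemma~\ref{lem:basic}(b). Its sum over $[jW,(j+1)W)$ for $j\geq4$ is thus at most its sum over $[3W,4W)$, and $r^{-k}\leq2^{-j}$ on that block. Substituting into $\eta W=7\xi/b$ completes the proof. \qed

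\section{Proof of Lemma~\ref{lem:feedback}}

\paragraph{The Budget.} Put $\mu_t=m_t-\ell_t$. By Lemma~\ref{lem:cal}, $\mu_t\geq(1-5/q)m_t$, and $\mu$ is nondecreasing from time $t_2-W$ on. The dynamics read
\[
y_{t+1}-\ymin=\mu_t+\tilde n_t-(H*e)_t .
\]
Since $H^+$ is nonincreasing from $P$ on, Lemma~\ref{lem:cal} gives $H^+\leq\overline H\leq H^++2\eta$ on $[0,P+L]$. In particular, $\overline F(0)\geq A>0$.

Set $E_t=0$ for $t<t_2$. As $e$ vanishes before $t_2$, \eqref{eq:noise} gives $E_{t_2}\geq\mu_{t_2-W}-6\xi>0$. So $E$ is nonnegative and nondecreasing. The kernel applied to $c$ in \eqref{eq:rule} is nonincreasing with a positive first entry, so $c\geq0$ by \eqref{eq:renewal}.

Define $R(k)=(\zeta-H^+(k))\one_{k>P+L}$. Both $R$ and $H^-$ are nonnegative and nondecreasing. The sequence $H^++R$ equals $H^+$ on $[0,P+L]$ and equals $\zeta$ afterwards, so
\begin{equation}\label{eq:sandwich}
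\underline H\leq H+H^-+R\leq\overline H .
\end{equation}
Let $\Gamma=\mu+H^-*e$ and $E^\star=\Gamma+R*e$. Both are nondecreasing from time $t_2-W$ on. We have
\[
x=E^\star+\tilde n-(H^++R-\underline H)*e ,
\]
and the kernel in parentheses lies between $0$ and $2\eta\one_{[0,P+L]}$. With $c^\star_t=\max_{s\leq t}c_s$, it follows from \eqref{eq:noise} that for $t\geq t_2$,
\begin{equation}\label{eq:budget}
\avg{E^\star}_t-6\xi-2\eta(P+L+1)c^\star_t\ \leq\ E_t\ \leq\ \avg{E^\star}_t-2\xi .
\end{equation}

\paragraph{Safety.} Write \eqref{eq:rule} as $(1+\rho)Z_t+Y_t=E_t$, where $Z_t=\sum_{k\leq L}\overline F(k)c_{t-k}$ and $Y_t=\zeta\sum_{k>L}c_{t-k}$. This identity holds for all $t$, and $Z+Y=\overline F*c$. Since $Y$ is nondecreasing, $(1+\rho)(Z_j-Z_i)\leq E_j-E_i$ for $i\leq j$. Hence
\begin{equation}\label{eq:reserve}
Z_i+Y_i+\rho Z_j=E_i+\rho(Z_j-Z_i)\leq E_j\qquad(i\leq j).
\end{equation}
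For $0\leq k\leq P$, we have $e_{t-k}\leq e_{t-P}+B^{-1}\sum_{t-P<j\leq t}c_j$. Using $\overline F(0)c_j\leq Z_j$ and then \eqref{eq:reserve},
\[
(\overline H*e)_t\leq(\overline F*e)_{t-P}+\rho\max_{t-P<j\leq t}Z_j
\leq\max_{i\leq t-P}(Z_i+Y_i)+\rho\max_{t-P<j\leq t}Z_j\leq E_t .
\]
By \eqref{eq:budget}, $E_t\leq E^\star_t-2\xi$. So \eqref{eq:sandwich} gives
\[
(H*e)_t\leq E_t-((H^-+R)*e)_t\leq\mu_t-2\xi .
\]
Adding $\ell_t$ and the load of the first cut, the total load is at most $m_t-\xi\leq m_t-\sigma$.

\paragraph{Progress.} Let $t\geq t_2$. The sequence $R*c$ is nondecreasing and $R\leq\zeta\one_{k>L}$, so
\begin{equation}\label{eq:R}
(R*c)_{t-W-B}\leq\avg{R*e}_t\leq(R*c)_t\leq Y_t .
\end{equation}
The upper bounds in \eqref{eq:budget} and \eqref{eq:R} give $Z_t\leq\avg{\Gamma}_t$. Since $Ac_t\leq Z_t$ and $\avg{\Gamma}$ is nondecreasing, $Ac^\star_t\leq\avg{\Gamma}_t$. By Lemma~\ref{lem:cal}, $\eta L=O(q^{-3})A$. Also $\avg{\Gamma}_t\geq m/2$. Therefore each of
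\[
\rho Z_t,\qquad\xi,\qquad\eta(P+L+D+1)c^\star_t
\]
is $O(q^{-3})\avg{\Gamma}_t$. The lower bounds in \eqref{eq:budget} and \eqref{eq:R} now yield
\[
\big((\overline F-z^{W+B}R)*c\big)_t\geq(1-O(q^{-3}))\avg{\Gamma}_t .
\]
Let $F'(k)=F^+(\min\{k,\max(L,k-D)\})$. For $k>L+D$, the kernel on the left equals $H^+(k-W-B)$, which is $F'(k)$ by \eqref{eq:collapse}. For $k\leq L+D$ it equals $\overline F(k)$. This exceeds $F'(k)$ by at most $2\eta$ when $k\geq1$, and by at most $2\eta(P+1)$ when $k=0$. Replacing the kernel by $F'$ thus loses at most $2\eta(P+L+D+1)c^\star_t$. Hence, for some $\theta\in[1-O(q^{-3}),1]$ independent of $t$,
\[
(F'*c)_t\geq\theta\avg{\Gamma}_t\geq\theta\mu_{t-W}+\theta(H^-*c)_{t-W-B}\geq\theta\mu_{t-W}+\theta(F^-*c)_{t-D}.
\]
The last step uses $H^-=z^wF^-$ with $w\leq P$. This says that $(K*c)_t\geq\theta\mu_{t-W}$. Finally, $t_2\geq W+P$ implies $\mu_{t_2+t-W}\geq(1-5/q)\tilde m_t$ for all $t\geq0$. \qed

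\section{Proof of Lemma~\ref{lem:robust}}

\paragraph{Delayed Recovery.} Let $K_0=F^+-\theta z^DF^-$. Then $K(0)=K_0(0)$, and the drops of $K$ arise from those of $K_0$ by moving each drop of $F^+$ at a lag $k>L$ to the lag $k+D\leq(1+D/L)k$. Comparing the expansions \eqref{eq:renewal} term by term gives $V_K((1+D/L)t)\geq V_{K_0}(t)$ for all real $t\geq0$. Since $D/L\leq2/q$, it suffices to prove the lemma for $K_0$. If $F^-\equiv0$ then $K_0=F$ and we are done, so assume otherwise.

\paragraph{A Doubling Time.} Put $V=V_{F^+}$ and $Q=U_{F^+}*\Delta F^-$. Then $Q\geq0$ and $Q_0=0$. We have $\Delta F=\Delta F^+-\Delta F^+*Q$, and the same holds for $K_0$ with $\theta z^DQ$ in place of $Q$. Therefore
\begin{equation}\label{eq:gen}
V_F=V*\sum_{j\geq0}Q^{*j},\qquad V_{K_0}=V*\sum_{j\geq0}(\theta z^DQ)^{*j}.
\end{equation}
Let $k_0$ be the first nonnegative index with $F(k_0)\leq0$, and let $I=\sum_kF^+(k)$. The sequence $V$ is nondecreasing and $(F^+*V)_t=t+1$ for $t\geq0$. It follows that
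\[
IV(t)\geq t+1,\qquad IV(t-k_0)\leq t,\qquad V(D)\geq V(P)\geq\frac{P+1}{(2P+1)M}\geq\frac1{2M},
\]
where the third bound uses $\sum_{k\leq P}F^+(k)\leq(2P+1)M$.

Let $t_*\geq1$ be the least $t$ with $tF^-(t)\geq I/2$. We have
\[
\sum_{s\leq t}Q_s=(\Delta F^-*V)_t\leq F^-(t)V(t-k_0)\leq tF^-(t)/I .
\]
Consequently
\[
\sum_{s<t_*}Q_s<\tfrac12,\qquad\sum_{s\leq9t_*}Q_s\geq F^-(t_*)V(8t_*)\geq4 .
\]
By \eqref{eq:gen}, $V_F\geq Q*V_F$ and $V_{K_0}\geq\theta z^DQ*V_{K_0}$. As $\theta\geq1/2$,
\begin{equation}\label{eq:double}
V_F(t+9t_*)\geq2V_F(t),\qquad V_{K_0}(t+9t_*+D)\geq2V_{K_0}(t).
\end{equation}
Let $J=\lceil\log_2(4M/m)\rceil$, and note that $qDJ=O(q^4W\log(2M/m))$. Both $V_F(D)$ and $V_{K_0}(D)$ are at least $1/(2M)$. If $t_*\leq D$, then \eqref{eq:double} gives $V_{K_0}(D+10DJ)\geq2/m$, and the lemma follows.

So let $t_*>D$. By \eqref{eq:double}, $V_F(D+9t_*J)\geq2/m$. By monotonicity, it therefore suffices to treat $t\leq D+9t_*J$. For such $t$, we have $\nu:=\lfloor t/t_*\rfloor\leq9J$.

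\paragraph{The Accumulated Loss.} Split $Q=Q_{\mathrm s}+Q_{\mathrm l}$ into a short part, at lags below $t_*$, and a long part. Expand \eqref{eq:gen} as a sum over finite words in these two letters. Words with more than $\nu$ long letters contribute nothing to $V_F(t)$. The words with exactly $i$ long letters sum to $Q_{\mathrm l}^{*i}*X^{*(i+1)}$, where
\[
X=\sum_{j\geq0}Q_{\mathrm s}^{*j}=\Big(\sum_{j<q}Q_{\mathrm s}^{*j}\Big)*\Big(\sum_{j\geq0}Q_{\mathrm s}^{*qj}\Big).
\]
The second factor has total mass at most $(1-2^{-q})^{-1}$. Convolving a nonnegative nondecreasing sequence with a nonnegative kernel multiplies each value by at most the mass of the kernel. Hence the words with at most $\nu$ long letters and no $q$ consecutive short letters supply at least a fraction $(1-2^{-q})^{\nu+1}$ of $V_F(t)$.

Each such word has at most $q(\nu+1)$ letters. In $V_{K_0}$, each letter carries an extra factor $\theta$ and an extra delay $D$. Therefore
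\[
V_{K_0}\big(t+q(\nu+1)D\big)\geq\big(\theta^q(1-2^{-q})\big)^{\nu+1}V_F(t)\geq2^{-O((\nu+1)/q^2)}V_F(t),
\]
and the delay $q(\nu+1)D$ is $O(qDJ)$. If $\nu<q$, the factor on the right is $1-O(1/q)$, as required. If $\nu\geq q$, we cancel the factor by applying \eqref{eq:double} $O(\nu/q)$ times. Each application takes at most $10t_*$ steps, for a total of $O(t/q)$. \qed

\end{document}
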